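\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\fs}{\dot{\boldsymbol{\mu}}_{\gamma,n}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\Box$\par}

\begin{document}
\begin{center}
{\large\bf A Counting Proof for the Forward Search Test of\\
Multivariate Location in the Elliptical Model}\\[6pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The main theorem of Chakraborty and Dhar (2018) asserts that their forward
search test for location has asymptotic size $\alpha$ and is consistent in
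every elliptical model. As printed, both assertions are false. This article
corrects the theorem and gives it a short proof, consisting of one count and one
reflection. With the corrected critical value the size is $\alpha$ for every
density generator, and we determine exactly the alternatives at which the power
tends to one. For a strictly decreasing generator these are all alternatives.
The same count gives the power under local alternatives without any use of
contiguity.
\end{abstract}

\section{Introduction}

The forward search estimates a parameter from the observations that agree best
with an initial fit. In a test of location, the hypothesised value $\bmu_0$ can
serve as that fit. Let $\by_1,\ldots,\by_n$ be i.i.d.\ in $\mathbb{R}^d$ with the
elliptical density
\[
k|\Sigma|^{-1/2}g\big((\by-\bmu)'\Sigma^{-1}(\by-\bmu)\big),
\]
where $\Sigma$ is known and positive definite, $g\ge0$ is the generator and $k$
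normalizes the density. Fix $\gamma\in(0,1)$ and put $m=[n\gamma]$. Let $\eta_i=1$
if $\by_i$ is among the $m$ observations with the smallest values of
$(\by_i-\bmu_0)'\Sigma^{-1}(\by_i-\bmu_0)$, and $\eta_i=0$ otherwise. (Ties have
probability zero.) Chakraborty and Dhar (2018) test $H_0:\bmu=\bmu_0$ against
$H_1:\bmu\ne\bmu_0$ by means of
\[
\fs=\frac1m\sum_{i=1}^n\eta_i\by_i,\qquad T_n^1=n\|\fs-\bmu_0\|^2 .
\]
Their Theorem 2.1 (we refer throughout to the arXiv version) takes as critical
value the $(1-\alpha)$-quantile of the squared norm of a $N_d(\bz,\tau\Sigma)$
vector, where
\begin{equation}\label{tau}
\tau=\frac{1}{d\gamma}\,\frac{\pi^{d/2}}{\Gamma(d/2)}\int_0^\infty t^{d/2}g(t)\,dt .
\end{equation}
It asserts that the asymptotic size is then $\alpha$, and that the power tends to
one at every alternative.

That statement cannot be proved as it stands. The constant \eqref{tau} is wrong
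already for Gaussian data, and consistency fails for the uniform distribution on
a ball. We therefore prove a corrected statement and show that the corrections
are forced: no other critical value gives size $\alpha$, and at no further
alternative does the power tend to one. The original argument has two gaps. Its
Lemma 1 appeals to the central limit theorem without treating the dependence
among the $\eta_i$ or deriving the variance. Its consistency step assumes that
$\fs\to\bmu$ under $H_1$, although the trimming is centred at $\bmu_0$.

Asymptotic normality of such trimmed means is not new. The closest result is
that of Maller (1988), who trims by a fixed family of sets, such as spheres, and
works from a representation of the distribution of the trimmed sum; for the
univariate method of conditioning on order statistics, see Stigler (1973). The
harder problems in which the centre is estimated are treated with empirical
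process methods by Lopuha\"a (1999), Cator and Lopuha\"a (2012) and Johansen and
Nielsen (2016). Cerioli, Farcomeni and Riani (2014) prove strong consistency of
the forward search estimators at the normal model.

The present test needs much less. We replace the random trimming ball by a fixed
one. Since the two balls are nested, the number of summands that change is the
absolute deviation of a binomial variable from $m$, which is of order $\sqrt n$.
Under $H_0$ these summands are conditionally independent and centred, so their
total is of order $n^{1/4}$. What remains is a sum of bounded i.i.d.\ vectors.
No representation formula, triangular array or empirical process enters the
proof of the main theorem, and the trimming radius need not even converge. The
ingredients are familiar. Comparing a trimmed sum with a truncated one is a
standard device (see, e.g., Berkes, Horv\'ath and Schauer (2011), and Auer and
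Liu (2026), who also use nested balls). So is the use of symmetry for sums
trimmed by modulus (see, e.g., Griffin and Qazi (2002)). Our reflection step is
an elementary relative of the inequality of Anderson (1955). The contribution
here is to combine them into a complete short proof, and to find the exact range
of validity of the theorem.

Section 2 states the corrected theorem and shows that it is sharp. Section 3
deals with local alternatives, and Section 4 has some closing comments. The
proofs are in Appendix A, and Appendix B evaluates the constants in two examples.

\section{The Test along with its Size and Consistency}

Standardize the data by putting
\[
\bx_i=\Sigma^{-1/2}(\by_i-\bmu_0),\qquad \bth=\Sigma^{-1/2}(\bmu-\bmu_0),\qquad
f(\bx)=k\,g(\|\bx\|^2).
\]
Then $\bx_i$ has density $f(\bx-\bth)$, and $H_0$ says that $\bth=\bz$. Let $B(r)$
be the closed ball of radius $r$ about the origin, and let $r_\theta$ be the
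smallest $r$ with $P_\theta(\|\bx_1\|\le r)=\gamma$. Define
\begin{align}
\bb(\bth)&=\int_{B(r_\theta)}\bx\,f(\bx-\bth)\,d\bx,\notag\\
\sigma^2&=\frac{1}{d\gamma^2}\int_{B(r_0)}\|\bx\|^2f(\bx)\,d\bx
=\frac{k}{d\gamma^2}\,\frac{\pi^{d/2}}{\Gamma(d/2)}\int_0^{r_0^2}t^{d/2}g(t)\,dt.
\label{sigma}
\end{align}
Note that $0<\sigma^2<\infty$ for every $g$.

\head{Theorem 2.1.} {\it Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of
$\sigma^2\Sigma$, let $Q=\sum_{i=1}^d\lambda_iZ_i^2$ with independent standard
normal $Z_i$, and define $c_\alpha$ by $P(Q>c_\alpha)=\alpha\in(0,1)$. Consider the
test with rejection region $\{T_n^1>c_\alpha\}$.
\begin{enumerate}
\item[(i)] For every $g$, under $H_0$, $\sqrt n(\fs-\bmu_0)$ converges weakly to
$N_d(\bz,\sigma^2\Sigma)$, and the test has asymptotic size $\alpha$.
\item[(ii)] For every $g$, the power tends to one at each alternative with
$\bb(\bth)\ne\bz$.
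\item[(iii)] If $g$ is non-increasing, and strictly decreasing where it is
positive, then $\bb(\bth)\neq\bz$ for all $\bth\ne\bz$. The test is then consistent
against every alternative.
\end{enumerate}}

\head{Remark 2.1.} {\it No moment or smoothness condition is imposed. Part (iii)
covers the three models studied by Chakraborty and Dhar (2018): Gaussian, Cauchy
and $g(t)=e^{-t^{100}}$. Parts (ii) and (iii) hold for any finite critical value,
and hence for theirs whenever $\tau<\infty$.}

\subsection{Necessity of the Corrections}

The first proposition concerns the original critical value, which in our notation
is $(\tau/\sigma^2)c_\alpha$.

\head{Proposition 2.1.} {\it The test calibrated by \eqref{tau} has asymptotic
size $P\big(Q>(\tau/\sigma^2)c_\alpha\big)$, and this equals $\alpha$ only if
$\tau=\sigma^2$. For every $g$ one has $k\tau>\sigma^2$. In particular, if $g$ is
normalized so that $k=1$, the asymptotic size is always strictly less than
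$\alpha$.}

\head{Remark 2.2.} {\it Multiplying $g$ by a constant changes $\tau$ but not the
model. For the Cauchy generator, $\tau=\infty$. For the standard bivariate normal
distribution with $k=1$, $\gamma=1/2$ and $\alpha=0.05$, the size in Proposition
2.1 is about $6\times10^{-5}$ (see Appendix B). Formula \eqref{tau} turns into
\eqref{sigma} if $g$ is replaced by $kg(t)I(t\le r_0^2)/\gamma$, the normalized
generator of the truncated distribution.}

\medskip
The second proposition shows that part (ii) of the theorem cannot be extended.

\head{Proposition 2.2.} {\it Fix $\bth\ne\bz$.
\begin{enumerate}
\item[(a)] If $\bb(\bth)=\bz$, then $\limsup_n P_\theta(T_n^1>c)<1$ for every $c>0$.
\item[(b)] For non-increasing $g$, one has $\bb(\bth)=\bz$ if and only if
$f(\bx-\bth)$ is almost everywhere constant on $B(r_\theta)$.
\item[(c)] If $g$ is constant on $[0,s^2]$ and $\|\bth\|<s-r_0$, then $T_n^1$
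converges weakly to $Q$, as it does under $H_0$. The asymptotic power then equals
the asymptotic size, whatever critical value is used.
\end{enumerate}}

\head{Remark 2.3.} {\it For the uniform distribution on a ball of unit radius,
$s=1$ and $r_0=\gamma^{1/d}$. The test is thus inconsistent against every shift
with $0<\|\bth\|<1-\gamma^{1/d}$. Attaching a smooth decreasing tail of small mass
to this generator gives a counterexample whose density is smooth and everywhere
positive.}

\section{Asymptotic Power under Local Alternatives}

Theorem 3.2 of Chakraborty and Dhar (2018) gives a limit law for $T_n^1$ under
$H_{1n}:\bmu=\bmu_0+\bde/\sqrt n$, with $\bde\in\mathbb{R}^d$ fixed. It assumes a
twice continuously differentiable density with finite information, rests on Le
Cam's lemmas, and inherits the constant \eqref{tau}. The counting argument gives
the corrected law from one derivative, with no likelihood ratios. Put
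\[
\kappa=1-\frac{k\,g(r_0^2)\,\mathrm{vol}\,B(r_0)}{\gamma}.
\]

\head{Theorem 3.1.} {\it Suppose that $f$ is continuously differentiable. Under
$H_{1n}$, $\sqrt n(\fs-\bmu_0)$ converges weakly to
$N_d(\kappa\bde,\sigma^2\Sigma)$.}

\head{Corollary 3.1.} {\it In the setting of Theorem 3.1, let $\mathbf e_i$ be
orthonormal eigenvectors of $\sigma^2\Sigma$ belonging to the $\lambda_i$, and put
$a_i=\kappa\,\mathbf e_i'\bde/\sqrt{\lambda_i}$. Then $T_n^1$ converges weakly to
$\sum_{i=1}^d\lambda_i(Z_i+a_i)^2$, and the power tends to
$P\big(\sum_{i=1}^d\lambda_i(Z_i+a_i)^2>c_\alpha\big)$.}

\head{Remark 3.1.} {\it The number $1-\kappa$ measures the pull of the initial
value $\bmu_0$. Such a coefficient is familiar from expansions of one-step
estimators (see Lopuha\"a (1999) and Johansen and Nielsen (2016)). For
$g(t)=e^{-t^{100}}$, $d=4$ and $\gamma=1/2$, Appendix B shows that
$\kappa<2\times10^{-15}$. The local power at $\|\bde\|=1$ and $\Sigma=I_4$ is
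therefore practically the level $0.05$, whereas Table 2 of Chakraborty and Dhar
(2018) reports $0.93$ and $0.94$.}

\section{Concluding Remarks}

\noindent{\bf Non-elliptical distributions:} The proof of Theorem 2.1(i) uses
ellipticity, beyond central symmetry, only to evaluate a covariance matrix. For
any density that is centrally symmetric about $\bmu_0$, it gives a centred normal
limit with covariance
$\gamma^{-2}\Sigma^{1/2}E[\bx_1\bx_1'I(\|\bx_1\|\le r_0)]\Sigma^{1/2}$.

\head{Scope of this article:} The main theorem is proved in its corrected form
only, since Propositions 2.1 and 2.2 refute the printed form. We have not examined
the statements of Chakraborty and Dhar (2018) on the mean, the co-ordinatewise
median and the Hodges--Lehmann estimator. Their asymptotic efficiencies for $\fs$
are built on \eqref{tau} and should be recomputed from \eqref{sigma}.

\section{Appendix A: Proofs}

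The proof of the main theorem consists of Lemma 1 and the three paragraphs that
follow its proof. For a fixed radius $r$, write
\[
\xi_i=I(\|\bx_i\|\le r),\quad N=\sum_{i=1}^n\xi_i,\quad
V_n=\sum_{i=1}^n\xi_i\bx_i,\quad D_n=\sum_{i=1}^n(\eta_i-\xi_i)\bx_i,
\]
so that
\begin{equation}\label{split}
\fs-\bmu_0=\frac1m\,\Sigma^{1/2}(V_n+D_n).
\end{equation}

\head{Lemma 1:} {\it Let the $\bx_i$ be i.i.d.\ with any density $p$, and let $r$
and $M$ satisfy $P(\|\bx_1\|\le r)=\gamma<P(\|\bx_1\|\le M)$. Then
$D_n=O_P(n^{1/2})$. If $p(\bx)=p(-\bx)$ on $B(M)$, then $D_n=O_P(n^{1/4})$.}

\head{Proof of Lemma 1:} The sets $\{i:\eta_i=1\}$ and $\{i:\xi_i=1\}$ are cut out
by concentric balls, so one contains the other. Hence $\eta_i\ne\xi_i$ for exactly
$|N-m|$ indices. As $N$ is binomial$(n,\gamma)$, we have $E(N-m)^2\le n/4+1$.

Let $A_n$ be the event that $B(M)$ contains at least $m$ observations. By the law
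of large numbers, $P(A_n)\to1$. On $A_n$ all the indices just counted have
$\|\bx_i\|\le M$, and so
\begin{equation}\label{count}
\|D_n\|\le M|N-m|\quad\text{on }A_n .
\end{equation}
This proves the first claim.

For the second, condition on $\|\bx_1\|,\ldots,\|\bx_n\|$. This fixes $A_n$, the
$\eta_i$ and the $\xi_i$. The $\bx_i$ remain independent, and by symmetry those in
$B(M)$ have mean zero. The cross terms in $\|D_n\|^2$ therefore drop out, and
\begin{equation}\label{square}
E\big[I(A_n)\|D_n\|^2\big]
=E\Big[I(A_n)\sum_{i=1}^n(\eta_i-\xi_i)^2\|\bx_i\|^2\Big]
\le M^2E|N-m|=O(n^{1/2}).
\end{equation}
Now apply Markov's inequality. \done

\head{Proof of Theorem 2.1:} (i) Take $r=r_0$. The vectors $\xi_i\bx_i$ are
i.i.d., bounded and spherically symmetric. Their mean is thus zero, and their
covariance is a multiple of $I_d$, namely $\gamma^2\sigma^2I_d$, as one sees by
taking traces. By the central limit theorem, $V_n/\sqrt n$ converges weakly to
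$N_d(\bz,\gamma^2\sigma^2I_d)$. By Lemma 1, $D_n/\sqrt n\to\bz$ in probability.
Since $m/n\to\gamma$, \eqref{split} gives the limit $N_d(\bz,\sigma^2\Sigma)$. So
$T_n^1$ converges weakly to $Q$, whose distribution is continuous, and the size
tends to $\alpha$.

(ii) Take $r=r_\theta$. In probability, $V_n/n\to\bb(\bth)$ by the law of large
numbers, and $D_n/n\to\bz$ by Lemma 1. By \eqref{split},
$T_n^1/n\to\gamma^{-2}\|\Sigma^{1/2}\bb(\bth)\|^2>0$, so $T_n^1\to\infty$ in
probability.

(iii) The reflection $\bx\mapsto-\bx$ preserves both $B(r_\theta)$ and $f$. Hence
\begin{equation}\label{reflect}
2\,\bth'\bb(\bth)=\int_{B(r_\theta)}(\bth'\bx)\,\big[f(\bx-\bth)-f(\bx+\bth)\big]\,d\bx .
\end{equation}
Because $\|\bx+\bth\|^2-\|\bx-\bth\|^2=4\,\bth'\bx$ and $g$ is non-increasing, the
integrand is non-negative. Because $g$ takes no positive value twice, the
integrand is positive wherever $\bth'\bx\ne0$ and $f(\bx-\bth)>0$. Such points of
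$B(r_\theta)$ carry probability $\gamma$, so they have positive Lebesgue measure.
Thus $\bth'\bb(\bth)>0$. \done

\head{Proof of Proposition 2.1:} The formula for the size follows from Theorem
2.1(i). The distribution function of $Q$ is strictly increasing on $(0,\infty)$,
so the size is $\alpha$ only if $\tau=\sigma^2$. Under $H_0$, polar co-ordinates
give
\[
d\gamma\,k\tau=E\|\bx_1\|^2
>E\big[\,\|\bx_1\|^2\,\big|\,\|\bx_1\|\le r_0\big]=d\gamma\,\sigma^2 .
\]
The inequality is strict because $P(\|\bx_1\|>r_0)=1-\gamma>0$. \done

\head{Proof of Proposition 2.2:} (a) Take $r=r_\theta$ and $M$ as in Lemma 1.
Since $\bb(\bth)=\bz$, the central limit theorem shows that $(V_n,N-m)/\sqrt n$
converges weakly to a centred Gaussian vector $(V,U)$. By \eqref{split} and
\eqref{count}, there is a constant $C$ such that
$(T_n^1)^{1/2}\le C(\|V_n\|+|N-m|)/\sqrt n$ on $A_n$. The portmanteau theorem gives
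\[
\liminf_n P_\theta(T_n^1\le c)\ge P\big(C(\|V\|+|U|)<\sqrt c\,\big).
\]
The right side is positive, since a centred Gaussian law gives positive mass to
every neighbourhood of the origin.

(b) If the density is constant on $B(r_\theta)$, then $\bb(\bth)=\bz$ by symmetry.
Conversely, let $\bb(\bth)=\bz$, and write $h(s)=g(s^2)$, $t=\|\bth\|$ and
$r=r_\theta$. The integrand in \eqref{reflect} is non-negative, so
$h(\|\bx-\bth\|)=h(\|\bx+\bth\|)$ for almost every $\bx\in B(r)$. Let $s$ belong to
the interval $J=\{s>0:|s-t|<r\}$. The open set
\[
\{\bx:\ \|\bx\|<r,\ \|\bx-\bth\|<s<\|\bx+\bth\|\}
\]
is non-empty, as it contains $w\bth/t$ whenever $|s-t|<w<\min(r,s+t)$. It
therefore contains a point at which the two values of $h$ agree. By monotonicity,
$h$ is constant near $s$. Hence $h$ is constant on $J$, and $\|\bx-\bth\|\in J$ for
almost every $\bx\in B(r)$.

(c) Put $M=s-\|\bth\|>r_0$. On $B(M)$, both $f(\bx-\bth)$ and $f(\bx)$ equal the
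same positive constant. So all the hypotheses of Lemma 1 hold with $r=r_0$, and
$\xi_1\bx_1$ has the same distribution as under $H_0$. The proof of Theorem 2.1(i)
now applies unchanged. \done

\head{Proof of Theorem 3.1:} Take $r=r_0$ and $\bu=\Sigma^{-1/2}\bde$. The density
of $\bx_i$ is $p_n(\bx)=f(\bx-\bu/\sqrt n)$, and
\begin{equation}\label{deriv}
\sqrt n\,(p_n-f)\to-\bu'\nabla f\quad\text{uniformly on compact sets.}
\end{equation}
The function $f-kg(r^2)$ vanishes on the boundary of $B(r)$. So \eqref{deriv} and
integration by parts give
\[
\sqrt n\,E[\xi_1\bx_1]\to-\int_{B(r)}\bx\,(\bu'\nabla f)\,d\bx
=\bu\int_{B(r)}\big(f-kg(r^2)\big)\,d\bx=\gamma\kappa\bu .
\]
The vectors $\xi_i\bx_i$ are bounded by $r$, and their covariance tends to
$\gamma^2\sigma^2I_d$. By Lindeberg's theorem, $V_n/\sqrt n$ converges weakly to
$N_d(\gamma\kappa\bu,\gamma^2\sigma^2I_d)$. In view of \eqref{split}, it remains to
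show that $D_n=o_P(\sqrt n)$.

Let $r^*$ be the largest radius with $\int_{B(r^*)}f=\gamma$. Fix $0<L<r$ and
$M>r^*$, and put $K=\{\bx:L\le\|\bx\|\le M\}$. Let $A_n'$ be the event that the
$m$-th smallest norm lies in $[L,M]$. Since $\int_{B(L)}f<\gamma<\int_{B(M)}f$,
\eqref{deriv} and Chebyshev's inequality give $P(A_n')\to1$. On $A_n'$, the
$|N-m|$ indices with $\eta_i\ne\xi_i$ all have $\bx_i\in K$. Also
$E\xi_1=\gamma+O(n^{-1/2})$ by \eqref{deriv}, so that $E|N-m|=O(\sqrt n)$ as
before.

Put $\bv_i=E[\bx_i\mid\|\bx_i\|]$. Given the norms, the vectors $\bx_i-\bv_i$ are
independent and centred, with second moments at most $\|\bx_i\|^2$. The computation
\eqref{square}, with $A_n'$ in place of $A_n$, shows that
$\sum_i(\eta_i-\xi_i)(\bx_i-\bv_i)=O_P(n^{1/4})$. Next, $\bx f(\bx)$ integrates to
zero over each sphere about the origin. With $dS$ denoting surface measure
(counting measure if $d=1$), it follows that
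\begin{align*}
E\Big[I(A_n')\Big\|\sum_i(\eta_i-\xi_i)\bv_i\Big\|\Big]
&\le nE\big[\|\bv_1\|\,I(\bx_1\in K)\big]\\
&=n\int_L^M\Big\|\int_{\|\bx\|=s}\bx\,(p_n-f)\,dS\Big\|\,ds
\le nM\int_K|p_n-f|\,d\bx .
\end{align*}
By Markov's inequality and \eqref{deriv}, for each $\varepsilon>0$,
\[
\limsup_n P\big(\|D_n\|>2\varepsilon\sqrt n\big)
\le\frac M\varepsilon\int_K|\bu'\nabla f|\,d\bx .
\]
Let $L\uparrow r$ and $M\downarrow r^*$. The integral tends to the integral over
the open, possibly empty, shell $r<\|\bx\|<r^*$. There the continuous density $f$
has no mass, so $f$ and $\nabla f$ vanish. Hence $D_n=o_P(\sqrt n)$. \done

\head{Proof of Corollary 3.1:} In the basis $\mathbf e_1,\ldots,\mathbf e_d$, the
limit in Theorem 3.1 has co-ordinates distributed jointly as
$\sqrt{\lambda_i}(Z_i+a_i)$, $i=1,\ldots,d$. Take the squared norm, and note that
its distribution is continuous. \done

\section{Appendix B: The Constants in Two Examples}

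\noindent{\bf (Example 1) Gaussian generator:} Here \eqref{sigma} is a moment of
the elliptically truncated normal distribution (see Tallis (1963)). Let $d=2$,
$\Sigma=I_2$ and $\gamma=1/2$. Under $H_0$, $\|\bx_1\|^2$ is exponential with mean
$2$, so $r_0^2=2\log2$ and
\[
\sigma^2=\int_0^{2\log2}te^{-t/2}\,dt=2(1-\log2)\approx0.614 .
\]
On the other hand, $\tau=2$ if $k=1$, and $\tau=4\pi$ if $g(t)=e^{-t/2}$. Since $Q$
is exponential, the size in Proposition 2.1 is $\alpha^{\tau/\sigma^2}$. At
$\alpha=0.05$ this is about $6\times10^{-5}$ in the first case, and below
$10^{-26}$ in the second.

\head{(Example 2) The generator $g(t)=e^{-t^{100}}$:} Let $d=4$ and $\gamma=1/2$.
Under $H_0$, the density of $\|\bx_1\|^2$ is proportional to $te^{-t^{100}}$. The
integral of this function over $(0,\infty)$ is $\Gamma(1.02)/2<1/2$, and its
integral over $(0,0.71)$ exceeds $1/4$. Hence $r_0^2<0.71$. Since
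$kg(r_0^2)\,\mathrm{vol}\,B(r_0)\le\gamma\le k\,\mathrm{vol}\,B(r_0)$, we obtain
\[
0\le\kappa\le1-g(r_0^2)\le0.71^{100}<2\times10^{-15}.
\]

\end{document}
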